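\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Independent Literal Updates:\\ Tight Clause Bounds for Probabilistic Concept Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probabilistic Concept Learning (PCL) removes clause values from the feedback of the Tsetlin Machine, so that each literal is trained on its own. It was designed to learn formulas in disjunctive normal form (DNF), but its analysis covers a single conjunction. We determine the cost of this design beyond one conjunction, for every feedback rule and with unlimited memory and data. Suppose that each literal is decided from its own feature, the labels and shared randomness, and that clauses may be pruned optimally after training. Learning $s$-term DNFs on $n$ features to error $\eps$ then takes $\exp(\Theta(\sqrt{n\log(s/\eps)}))$ clauses, already for $s=2$. The feedback tables of PCL attain this bound. Under the uniform distribution and for $s\ge3$, training is only polynomially better than listing all short clauses in advance, and exact convergence on three-term DNFs takes $2^{\Omega(n)}$ clauses. Exponential lower bounds also hold when the clauses are combined by a weighted vote.
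\end{abstract}

\section{Introduction}

The Tsetlin Machine (TM) \cite{granmo} learns Boolean concepts \cite{valiant} with one finite automaton for each literal of each clause. Its convergence has been studied for one bit \cite{onebit}, for two bits \cite{andor,xor} and recently for $k$ bits \cite{kbits}. The analysis is difficult because the feedback to one automaton depends on the actions of the others.

Belaid et al.~\cite{pcl} proposed to remove this dependence. In their model, Probabilistic Concept Learning (PCL), an automaton sees only its own literal and the label. Their convergence theorem concerns one clause and one target conjunction. For a general DNF, they use several clauses with different inclusion probabilities. This leaves open the question behind the design: can independently updated literals learn more than a conjunction with a reasonable number of clauses?

We show that they cannot, whatever the feedback rule. Call a learner \emph{decoupled} if each literal is decided from its own feature, the labels and a shared random seed. We prove the following.
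\begin{itemize}
\item Under arbitrary distributions, one term needs one clause, whereas $s\ge2$ terms need $\exp(\Theta(\sqrt{n\log(s/\eps)}))$ clauses. The lower bound allows an oracle to prune the trained clauses. The upper bound uses the PCL tables and one pruning pass over data (Theorem~\ref{th:main}).
\item Under the uniform distribution, the setting of \cite{pcl}, the answer for $s\ge 3$ is $(2n/K)^{\Theta(K)}$, where $K=\log_2(s/\eps)$. A list written without seeing any data achieves this. Exact convergence on three terms needs $2^{\Omega(n)}$ clauses (Theorem~\ref{th:unif} and Corollary~\ref{cor:exact}).
\item With a weighted vote and optimal weights, exact learning of polynomial-size DNFs needs $\exp(\widetilde\Theta(n^{1/3}))$ clauses (Theorem~\ref{th:vote}). If the weights are decoupled too, learning small-weight halfspaces to error $1/4$ needs $\exp(\Omega(\sqrt{n/\log n}))$ clauses (Theorem~\ref{th:half}).
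\end{itemize}
The bounds are unconditional. With one shared bit of feedback per sample, the hard two-term targets are learned with two clauses, and the halfspaces with $n$ clauses.

The closest earlier model is learning with restricted focus of attention \cite{rfa,rfa2}, where only a few features of each sample are observed. Its lower bounds do not apply here, because all features of a sample are observed, each by different automata (see Example~\ref{ex:xor}). Lower bounds for non-interactive learning \cite{dagan} separate the samples rather than the features. Our method is closer to the use of hypercontractivity and data processing against parties with unlimited correlated samples \cite{ag,bm,hadar}. Other borrowed ideas are credited where they are used.

\section{Tsetlin Machine}

\paragraph{Structure:} An input is a vector $x\in\{0,1\}^n$. The machine has $u$ clauses $C_1,\dots,C_u$, each a conjunction of literals $x_i$ or $\neg x_i$. Every pair of a clause and a literal has an automaton with states $1,\dots,2N$. The literal is included when the state exceeds $N$. We say \emph{clause} for a learned conjunction and \emph{term} for a conjunction in the target. The letter $s$ always denotes the number of terms.

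\paragraph{Classification:} The TM and its weighted variants predict with a \emph{weighted vote}
\[
h(x)=\mathbf 1\Big[w_0+\sum_{j=1}^u w_jC_j(x)\ge0\Big].
\]
PCL uses the special case $C_1\vee\dots\vee C_u$.

\paragraph{Learning:} The training samples $(x^t,y^t)$, $1\le t\le m$, are independent, with $x^t\sim\D$ and $y^t=f(x^t)$. The error of $h$ is $P_{x\sim\D}(h(x)\ne f(x))$. In the TM, the move of an automaton depends on its literal, the label, the value of its clause and the vote sum.

\section{PCL and decoupled learners}

PCL drops the last two inputs. Clause $C_j$ has an inclusion probability $p_j$. On each sample, an automaton of $C_j$ moves up one state with the probability in Table~\ref{tab:pcl}, and otherwise moves down. States are clipped to $[1,2N]$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Sample & Literal is true & Literal is false\\ \hline
Positive & $p_j$ & $0$\\ \hline
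Negative & $1-p_j$ & $p_j$\\ \hline
\end{tabular}
\caption{Probability of a move towards inclusion in PCL \cite{pcl}.}
\label{tab:pcl}
\end{table}

Write $X_i=(x_i^1,\dots,x_i^m)$ for the \emph{column} of feature $i$ and $Y=(y^1,\dots,y^m)$ for the labels.

\begin{defi}[Decoupled learner]
A decoupled learner has a finite sample size $m$ and a random seed $R$ that is independent of the data. For each clause $j$ and feature $i$, an arbitrary function of $(R,Y,X_i)$ decides which of $x_i$ and $\neg x_i$ are included in $C_j$.
\end{defi}

PCL is decoupled for all $N$ and $p_j$, since its initial states and coin flips can be placed in $R$. The definition also allows other feedback tables, unbounded memory, repeated epochs, class balancing and a separate subsample for each clause.

\begin{example}\label{ex:xor}
Let $f=x_1\oplus x_2$ with uniform inputs. Each column is independent of the labels. However, the rule ``include the literal that is true in the first positive sample'' is decoupled, and it produces a term of $f$. Automata can coordinate through the samples that they share, so a lower bound cannot rest on single-feature statistics alone.
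\end{example}

\begin{defi}[Clause complexity]\label{def:U}
Clauses $C_1,\dots,C_u$ are \emph{$\eps$-sufficient} if $\bigvee_{j\in J}C_j$ has error at most $\eps$ for some $J\subseteq\{1,\dots,u\}$. Let $U(n,s,\eps)$ be the least $u$ for which some decoupled learner outputs $\eps$-sufficient clauses with probability at least $1/2$, for every DNF with at most $s$ terms and every $\D$. Define $U_{\rm unif}(n,s,\eps)$ in the same way with $\D$ uniform.
\end{defi}

The set $J$ may be chosen with full knowledge of $f$ and $\D$. Lower bounds on $U$ therefore apply to PCL itself and to PCL followed by any pruning. They also apply to the total number of clauses in any search over a fixed list of hyperparameters. Valiant's elimination algorithm \cite{valiant} is decoupled, so $U(n,1,\eps)=1$.

Below, $K=\log_2(s/\eps)$, the constants $c,C>0$ are absolute, and $n$ exceeds an absolute constant.

\section{Clause complexity proof for arbitrary distributions}

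We first need a measure of how well separate columns can coordinate.

\begin{defi}[Exponent]
A finitely valued random vector $(Z_1,\dots,Z_k)$ \emph{has exponent} $\Lambda\ge1$ if, for all functions $g_i\ge0$,
\[
\E\prod_i g_i(Z_i)\le\prod_i\big(\E\, g_i(Z_i)^\Lambda\big)^{1/\Lambda}.
\]
\end{defi}

A vector with independent coordinates has every exponent $\Lambda\ge1$. The next lemma is standard. It is the reason that our bounds do not depend on $m$.

\begin{lemma}\label{lem:tensor}
If a random matrix has independent rows, each with exponent $\Lambda$, then its vector of columns has exponent $\Lambda$.
\end{lemma}
\begin{proof}
Fix all rows but the last, and apply the inequality to the last row. This replaces $g_i$ by $(\E_{\rm last}\,g_i^\Lambda)^{1/\Lambda}$, a function of the earlier entries of column $i$. Now use induction on the number of rows.
\end{proof}

The proof of the next lemma uses the duality between such inequalities and subadditivity of entropy \cite{carlen}.

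\begin{lemma}\label{lem:rare}
Let $0<\nu\le1/2$ and $\ell>0$. Let $\xi\in[-1,1]$ be symmetric and finitely valued, with $P(\xi\ne0)\le e^{-\ell}$. Given $\xi$, let $Z_1,\dots,Z_k$ be independent bits, each equal to $0$ with probability $\nu(1+\xi)$. Then $(Z_1,\dots,Z_k)$ has exponent $\Lambda=\max\{2,\,8k\nu/\ell\}$.
\end{lemma}
\begin{proof}
We use the variational inequality for relative entropy,
\begin{equation}\label{eq:var}
\E_Q\phi\le\KL(Q\|P)+\ln\E_Pe^{\phi}.
\end{equation}
First, $\E e^{t\xi}\le e^{t^2/\ell}$ for all real $t$. For $|t|\ge\ell$ this follows from $|\xi|\le1$. For $|t|<\ell$, since $(\cosh t-1)/t^2$ increases with $|t|$,
\[
\E e^{t\xi}\le1+e^{-\ell}(\cosh t-1)\le1+\frac{t^2(1-e^{-\ell})^2}{2\ell^2}\le 1+\frac{t^2}{2\ell}.
\]

By continuity, assume $g_i>0$. Let $P$ be the law of $(\xi,Z)$, and let $Q$ be the law proportional to $P\cdot\prod_ig_i(Z_i)$. By the chain rule, $\KL(Q\|P)=D_0+D_1$, where
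\[
D_0=\KL(Q_\xi\|P_\xi),\qquad D_1=\E_Q\KL(Q_{Z|\xi}\|P_{Z|\xi}).
\]
Put $\mu=\E_Q\xi\in(-1,1)$. Taking $\phi=\mu\ell\xi/2$ in \eqref{eq:var} gives $\mu^2\le4D_0/\ell$.

Let $Q_i$ be the law of $Z_i$ under $Q$. Let $B$ and $B'$ be the laws of a bit that is $0$ with probability $\nu$ and $\nu(1+\mu)$, respectively. Under $P$, each $Z_i$ has law $B$. Since $P_{Z|\xi}$ is a product law and $\KL$ is jointly convex,
\[
D_1\ge\sum_i\E_Q\KL(Q_{Z_i|\xi}\|P_{Z_i|\xi})\ge\sum_i\KL(Q_i\|B').
\]
Applying \eqref{eq:var} to $Q_i$ and $B'$ with $\phi=\ln(B'/B)$ gives
\[
\KL(Q_i\|B)=\KL(Q_i\|B')+\E_{Q_i}\ln\frac{B'}{B}
\le2\KL(Q_i\|B')+\ln\Big(1+\frac{\nu\mu^2}{1-\nu}\Big).
\]
Hence $\sum_i\KL(Q_i\|B)\le2D_1+2k\nu\mu^2\le\Lambda\,\KL(Q\|P)$. Finally,
\begin{align*}
\ln\E_P\prod_ig_i&=\sum_i\E_{Q_i}\ln g_i-\KL(Q\|P)\\
&\le\frac1\Lambda\sum_i\big(\E_{Q_i}\ln g_i^\Lambda-\KL(Q_i\|B)\big)
\le\frac1\Lambda\sum_i\ln\E_B\,g_i^\Lambda.\qedhere
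\end{align*}
\end{proof}

The upper bound intersects a few positive samples. De, Diakonikolas and Servedio \cite{dds} used this idea for uniform satisfying assignments, and Barzilai \cite{barzilai} approximates conjunctions from small sets of samples under arbitrary distributions. Bounds of the form $2^{\widetilde O(\sqrt n)}$ for unrestricted learners appear in \cite{bshouty,abfkp}. We need the following sharp form. The \emph{hull} of a set of points is the smallest subcube containing them, that is, the conjunction of their common literals.

\begin{lemma}\label{lem:hull}
Let $T$ be a subcube, $r\ge1$ an integer, $\beta_0>0$ and $\tau=\beta_0^{\,r}\,3^{-n/r}/4$. Let $H$ be the hull of $r$ independent samples from $\D$. Then the set $A=\{x\in T: P(x\in H\subseteq T)<\tau\}$ has $\D(A)\le\beta_0$.
\end{lemma}
\begin{proof}
Suppose that $\beta=\D(A)>\beta_0$, and put $\lambda=\beta\,3^{-n/r}/2$. All $r$ samples lie in $A$ with probability $\beta^r$, and then $H\subseteq T$. There are $3^n$ subcubes. So the probability that all samples lie in $A$ and $\D(H\cap A)\le\lambda$ is at most $3^n\lambda^r\le\beta^r/2$. Therefore
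\[
\sum_{x\in A}\D(x)\,P(x\in H\subseteq T)\ge\lambda\beta^r/2>\beta\tau,
\]
which contradicts the definition of $A$.
\end{proof}

\begin{theorem}\label{th:main}
Let $s\ge2$, $0<\eps\le1/100$ and $K\le n$. Then
\[
\exp\big(c\sqrt{nK}\big)\le U(n,s,\eps)\le\exp\big(C\sqrt{nK}\big).
\]
The upper bound is attained by the feedback of Table~\ref{tab:pcl} with $0.5<p_j<1$.
\end{theorem}

\begin{proof}
Steps 1--3 prove the lower bound, and Step 4 proves the upper bound.

\paragraph{Step 1: The hard targets.} Set
\begin{gather*}
b=\min\{\lfloor\log_2(s-1)\rfloor,\lfloor n/4\rfloor\},\qquad k=\lfloor (n-b-2)/2\rfloor,\\
\ell=\ln\frac{2^b}{32\eps},\qquad \nu=\frac14\sqrt{\ell/k}.
\end{gather*}
Then $k\ge n/4$ and $1\le\ell\le n$, so $1/k\le\nu\le1/2$. Also $\ell\ge K/7$. Indeed, for the first value of $b$ we have $\ell\ge(K-6)\ln2$ and $K\ge\log_2200$, and for the second we have $\ell\ge(n/4)\ln2$. Thus $k\nu=\Omega(\sqrt{nK})$. We show that a decoupled learner fails whenever
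\begin{equation}\label{eq:u}
u\le\tfrac1{48}\,e^{k\nu/2304}.
\end{equation}

Use two control features $c_0,c_1$, a selector of $b$ features, and data features $z_1,\dots,z_{2k}$ grouped in $k$ pairs. Any remaining feature is $0$. For each $a\in\{0,1\}^b$, form a set $S_a$ by picking one index from each pair, uniformly and independently. The target is
\[
f=c_0\vee\bigvee_{a\in\{0,1\}^b}\Big(c_1\wedge[\text{selector}=a]\wedge\bigwedge_{i\in S_a}z_i\Big).
\]
It has $2^b+1\le s$ terms.

To draw a sample, choose a uniform label $y$ and, independently, a class from Table~\ref{tab:classes}. Then draw the data features independently as in the table. Core samples are the ones that are hard to classify. Mirror samples cancel their effect on each single column.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & & \multicolumn{3}{c|}{$P(z_i=0)$}\\ \cline{3-5}
Class & Probability & $i\in S_a$, $y=1$ & $i\in S_a$, $y=0$ & $i\notin S_a$\\ \hline
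Core $a$ & $8\eps2^{-b}$ & $0$ & $1/k$ & $\nu$\\ \hline
Mirror $a$ & $8\eps2^{-b}$ & $2\nu$ & $2\nu-1/k$ & $\nu$\\ \hline
Neutral & $1-16\eps$ & \multicolumn{3}{c|}{$\nu$}\\ \hline
\end{tabular}
\caption{Sample classes. There is one core and one mirror class for each $a$.}
\label{tab:classes}
\end{table}

In core class $a$, set $c_0=0$, set the selector to $a$, and set $c_1=1$. The one exception is a negative core sample with no zero in $S_a$, for which $c_1=0$. In mirror and neutral classes, set $c_0=y$ and set $c_1$ and the selector to zero. In all cases $f(x)=y$.

\paragraph{Step 2: Clauses cannot align with $S_a$.}
Fix $j$ and $a$, and let $I_i$ indicate that $C_j$ includes the unnegated literal $z_i$. Call $C_j$ \emph{aligned with $a$} if
\[
\sum_{i\in S_a}I_i-\sum_{i\notin S_a}I_i\ge k/16.
\]
Condition on $R$, on $Y$, on all $S_{a'}$ with $a'\ne a$, and on the positions and contents of all core and mirror samples of these $a'$. This information is independent of $S_a$. Each $I_i$ is now a function of the remaining entries of column $i$.

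Given $S_a$, the remaining rows are independent. Their entries in $S_a$ have the form in Lemma~\ref{lem:rare}, with $\xi\in\{0,\pm1\}$ on positive rows and $\xi\in\{0,\pm(1-1/(k\nu))\}$ on negative rows. Here
\[
P(\xi\ne0)\le\frac{16\eps2^{-b}}{1-16\eps}\le e^{-\ell}.
\]
By Lemmas~\ref{lem:tensor} and~\ref{lem:rare}, the columns in $S_a$ have exponent $\Lambda=\max\{2,2\sqrt{k/\ell}\}$, and $\Lambda\le1/\nu$. The $k$ data columns outside $S_a$ are independent, so they have this exponent too.

Each single column has independent remaining entries with zero probability $\nu$, whether or not $i\in S_a$. Hence the conditional mean $\alpha_i$ of $I_i$ does not depend on $S_a$. Let $A$ be $S_a$ or its complement. The exponent and Hoeffding's lemma give, for real $t$,
\[
\E\exp\Big(t\sum_{i\in A}(I_i-\alpha_i)\Big)\le\prod_{i\in A}\big(\E e^{\Lambda t(I_i-\alpha_i)}\big)^{1/\Lambda}\le e^{k\Lambda t^2/8}.
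\]
If $C_j$ is aligned, then one of the three quantities
\[
\sum_{i\in S_a}(I_i-\alpha_i),\qquad \sum_{i\notin S_a}(\alpha_i-I_i),\qquad \sum_{i\in S_a}\alpha_i-\sum_{i\notin S_a}\alpha_i
\]
is at least $k/48$. For each of the first two, this has probability at most $e^{-k/(1152\Lambda)}$. Over the choice of $S_a$, the third is a sum of $k$ independent symmetric variables in $[-1,1]$, so its probability is at most $e^{-k/4608}$. Therefore
\[
P(C_j\text{ is aligned with }a)\le3e^{-k\nu/2304}.
\]
By \eqref{eq:u}, the expected fraction of values $a$ that have an aligned clause is at most $1/16$. Thus, by Markov's inequality, \textbf{with probability at least $3/4$, at least three quarters of the values $a$ have no aligned clause}.

\paragraph{Step 3: Unaligned clauses make errors.}
Fix the sets, the trained clauses, and a value $a$ with no aligned clause. Let $h$ be the disjunction of any subset of the clauses. Let $x$ be a fresh positive sample of core class $a$.

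Call a clause \emph{long} if it includes more than $k/8$ unnegated literals from $S_a$, and \emph{short} otherwise. A long clause is not aligned, so it includes more than $k/16$ unnegated data literals outside $S_a$. The probability that some long clause accepts $x$ is therefore at most $ue^{-k\nu/16}\le1/4$.

Form $x'$ from $x$ by setting each feature of $S_a$ to zero independently with probability $1/k$. If none is changed, set $c_1=0$. Then $x'$ is distributed as a negative sample of core class $a$. A short clause that accepts $x$ also accepts $x'$ if some feature of $S_a$ is changed but none of the clause's features is. This has probability at least $1-e^{-1}-1/8>1/2$. Writing $\theta=P(h(x)=1)$, we obtain
\[
P(h(x)=0)+P(h(x')=1)\ge1-\theta+\tfrac12\big(\theta-\tfrac14\big)\ge\tfrac38.
\]
The positive and negative parts of core class $a$ each have probability $4\eps2^{-b}$. On the event of Step 2, every such $h$ has error at least
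\[
\tfrac34\,2^b\cdot4\eps2^{-b}\cdot\tfrac38=\tfrac98\,\eps.
\]
We now average over the sets $S_a$. Thus, \textbf{for some fixed target and distribution, the clauses are $\eps$-sufficient with probability at most $1/4$}.

\paragraph{Step 4: PCL attains the bound.} Set
\[
r=\big\lceil\sqrt{n/K}\big\rceil,\quad\eta=\frac{\eps}{16},\quad\tau=\frac{(\eta/s)^r3^{-n/r}}4,\quad u=\Big\lceil\frac2\tau\ln\frac1\eta\Big\rceil.
\]
Then $\ln u=O(rK+n/r)=O(\sqrt{nK})$. Use Table~\ref{tab:pcl} with $N=r$ and $p_j=1-1/(2nr)$. Start every automaton in state $1$, and train each clause on its own batch of $r$ samples.

A literal is included exactly when all $r$ of its moves are upward. Suppose that all samples of a batch are positive. False literals then never move up, and with probability $p_j^{nr}\ge1/2$ true literals always do. In that case the clause is the hull of the batch.

Apply Lemma~\ref{lem:hull} to each term of $f$, with $\beta_0=\eta/s$. Consider a positive $x$ outside the exceptional sets, whose total mass is at most $\eta$. Each clause, independently, accepts $x$ and implies $f$ with probability at least $\tau/2$. The probability that no clause does so is at most $\eta$. Hence the clauses that imply $f$ miss positive samples of expected mass at most $2\eta$. Thus, \textbf{with probability at least $3/4$, their disjunction has error at most $\eps/2$}.
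\end{proof}

The pruning in Step 4 needs no oracle. Draw $\lceil(2u/\eps)\ln(4u)\rceil$ further samples, and discard every clause that accepts a negative one. All clauses that imply $f$ remain. With probability at least $3/4$, every remaining clause has false-positive mass at most $\eps/(2u)$. The total error is then at most $\eps$ with probability at least $1/2$.

\begin{example}\label{ex:bit}
For $s=2$, the hard target is the monotone formula $c_0\vee(c_1\wedge\bigwedge_{i\in S}z_i)$, and only $S$ is unknown. Now give the automata one more bit per sample, the current prediction. Fix $C_1=c_0$ and start $C_2$ with all literals. Whenever $C_1\vee C_2$ rejects a positive sample, remove the false literals from $C_2$. No literal of the second term is ever removed, so there are no false positives and at most $2n$ mistakes. This one bit reduces $\exp(\Omega(\sqrt n))$ clauses to two.
\end{example}

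\section{Clause complexity proof for the uniform distribution}

The distribution is now fixed, so the target alone has to hide the relevant features.

\begin{lemma}\label{lem:chi}
Let $Z\in\{0,1\}^k$ have uniform coordinates and density $\varphi$ with respect to the uniform law. If the uniform average of $(\varphi-1)^2$ is at most $1/2$, then $Z$ has exponent $2$.
\end{lemma}
\begin{proof}
Code bits by $\pm1$ and scale each $g_i$ to have mean $1$, so that $g_i(z)=1+b_iz$. Put $\omega=\prod_i(1+b_i^2)^{1/2}\ge1$. We must show that $\E\prod_ig_i(Z_i)\le\omega$. The degree-one Fourier coefficients of $\varphi$ vanish. By Cauchy--Schwarz and Parseval,
\[
\E\prod_ig_i(Z_i)=1+\sum_{|A|\ge2}\widehat\varphi(A)\prod_{i\in A}b_i\le1+\sqrt{\tfrac12\Big(\omega^2-1-\sum_ib_i^2\Big)}.
\]
We have $\sum_ib_i^2\ge2\ln\omega$. Also $\omega^2-1-2\ln\omega\le2(\omega-1)^2$, because the right side minus the left side vanishes at $1$ and has derivative $2(\omega-1)^2/\omega$. The claim follows.
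\end{proof}

Let $g:\{0,1\}^k\to\{0,1\}$ be uncorrelated with each of its input bits under the uniform law. Let $q\ge2$ and $n\ge kq+2$. Take two control features and $k$ disjoint blocks of $q$ features. Let $S$ contain one uniformly random feature from each block, and set
\[
f_S=c_0\vee\big(c_1\wedge g(x_S)\big).
\]
This target has one more term than $g$. A \emph{restriction} $\rho$ sets $c_0=0$ and $c_1=1$, and gives uniform values to the other features outside $S$. It turns $f_S$ into $g$. A clause \emph{survives} if $\rho$ makes none of its literals false. Its \emph{width in $S$} is the number of features of $S$ that it mentions.

Removing wide gates by a random selection of variables is the method of Krause and Pudl\'ak \cite{kp}. The next lemma shows that it still works after the clauses have been trained on $f_S$.

\begin{lemma}\label{lem:blind}
Train a decoupled learner on uniform samples labelled by $f_S$. Over $S$, the training and $\rho$, the expected number of surviving clauses with width at least $d$ in $S$ is at most $u\,q^{-d/2}$.
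\end{lemma}
\begin{proof}
Fix a clause and condition on $(R,Y)$. The law of $Y$ does not depend on $S$, so $S$ remains uniform. Given $S$, the rows are independent. The block features outside $S$ are uniform, independent of each other and independent of $x_S$.

The density of $x_S$ is proportional to $2+g$ on positive rows and to $2-g$ on negative rows. Both densities have uniform coordinates, and their variance is $\mathrm{Var}(g)/(2\pm\E g)^2\le1/4$. By Lemmas~\ref{lem:tensor} and~\ref{lem:chi}, the columns in $S$ have exponent $2$. Every single block column is uniform. So the probability $2\beta_i$ that the clause mentions feature $i$ does not depend on $S$.

Let $W$ be the width in $S$, and let $V$ count the other block features mentioned. The clause survives with probability at most $2^{-V}$. With products over block features,
\begin{align*}
\E\big[q^{W/2}2^{-V}\mid S\big]&\le\prod_{i\in S}\big(1+2(q-1)\beta_i\big)^{1/2}\prod_{i\notin S}(1-\beta_i)\\
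&\le\prod_{i\in S}(1-\beta_i+q\beta_i)\prod_{i\notin S}(1-\beta_i).
\end{align*}
The average over $S$ factors over the blocks. One block contributes
\[
\prod_i(1-\beta_i)+\sum_i\beta_i\prod_{i'\ne i}(1-\beta_{i'}).
\]
This is the probability of at most one success in independent trials, so it is at most $1$. Hence $\E[q^{W/2}2^{-V}]\le1$. The clause therefore survives with $W\ge d$ with probability at most $q^{-d/2}$. Sum over the clauses.
\end{proof}

\begin{theorem}\label{th:unif}
Let $s\ge3$, $0<\eps\le1/100$ and $K\le n$. Then
\[
(2n/K)^{cK}\le U_{\rm unif}(n,s,\eps)\le(2en/K)^K.
\]
The upper bound is attained without reading any sample.
\end{theorem}
\begin{proof}
The upper bound is Verbeurgt's observation \cite{verbeurgt}. Terms with more than $K$ literals have total mass at most $\eps$, so it suffices to list all shorter conjunctions. There are at most $(2en/K)^K$ of them.

For the lower bound, let $g$ be as above with mean $\beta$, and suppose that no two points of $g^{-1}(1)$ are adjacent in the cube. We claim that
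\begin{equation}\label{eq:claim}
u\le q^{k/4}/8\ \Longrightarrow\ P\Big(\text{every }\textstyle\bigvee_{j\in J}C_j\text{ has error}\ge\beta/16\Big)\ge3/4.
\end{equation}
Call $\rho$ \emph{good} if every surviving clause has width below $k/2$ in $S$. By Lemma~\ref{lem:blind} and Markov's inequality, with probability at least $3/4$ at least half of the restrictions are good.

Fix a good $\rho$, and suppose that a disjunction of clauses accepts $A$ points of $g^{-1}(1)$. Each of them has at least $k/2$ accepted neighbours, all in $g^{-1}(0)$. Since each point has $k$ neighbours, at least $A/2$ points of $g^{-1}(0)$ are accepted. There are thus at least $(\beta2^k-A)+A/2\ge\beta2^k/2$ errors. The event $c_0=0$, $c_1=1$ has probability $1/4$, and \eqref{eq:claim} follows.

Now take $k=\max\{2,\lfloor K/8\rfloor\}$ and $q=\lfloor(n-2)/k\rfloor$. Then $k\ge K/16$ and $q\ge2n/K$.

\paragraph{Case 1: $s\ge2^{k-1}+1$.} Let $g$ be parity. Then $f_S$ has at most $s$ terms, and $\beta/16=1/32>\eps$.

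\paragraph{Case 2: $s\le2^{k-1}$.} Then $k\ge3$, so $K\ge8k$ and $\eps\le2^{-7k}$. Let $g=1$ exactly when all its inputs are equal. Then $f_S$ has three terms, and $\beta/16=2^{-k-3}>\eps$.

\medskip
In both cases, averaging \eqref{eq:claim} over $S$ gives $U_{\rm unif}>q^{k/4}/8\ge(2n/K)^{K/64}/8$.
\end{proof}

\begin{corollary}\label{cor:exact}
Consider an online learner with $u$ clauses that is decoupled at every time. Suppose that, on independent uniform samples, $C_1\vee\dots\vee C_u$ converges almost surely to the target for every three-term DNF. Then $u\ge2^{n/8-4}$.
\end{corollary}
\begin{proof}
There are finitely many targets. So at some finite time the learner is exact on each of them with probability at least $1/2$. Apply \eqref{eq:claim} with the function of Case 2, $q=2$ and $k=\lfloor(n-2)/2\rfloor$.
\end{proof}

\section{Clause complexity proof for weighted votes}

One could keep decoupled training and restore the vote of the TM. To analyse this, we use three published results. The \emph{threshold degree} of a Boolean function is the least degree of a real polynomial whose sign represents it.
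\begin{itemize}
\item[(F1)] Parity on $k$ bits has threshold degree $k$. The disjunction of $d$ conjunctions on disjoint sets of $4d^2$ variables has threshold degree at least $d$ \cite{mp}.
\item[(F2)] Every $s$-term DNF on $n$ variables, $s\ge2$, has threshold degree $O(n^{1/3}\log s)$ \cite{ks}.
\item[(F3)] The sign of a polynomial of degree $d<L$ differs from parity on $L$ bits at no fewer than $\sum_{i\le(L-d-1)/2}\binom Li$ points \cite{abfr}. It therefore agrees with parity on at most a fraction $1/2+O((d+1)/\sqrt L)$ of the cube.
\end{itemize}
We first allow arbitrary real weights, chosen with full knowledge of the target.

\begin{theorem}\label{th:vote}
Suppose that a decoupled learner is trained on uniform samples. Suppose also that, for every DNF with at most $s$ terms, with probability at least $1/2$ some weighted vote of its $u$ clauses has error at most $\eps$.
\begin{itemize}
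\item[(a)] If $\eps=0$, $s\ge2d+1$ and $n\ge8d^3+4$, then $u\ge2^{d/2-1}$.
\item[(b)] If $2\le k\le(n-2)/2$, $s\ge2^k$ and $\eps<2^{-k-3}$, then $u>\lfloor(n-2)/k\rfloor^{k/2}/8$.
\end{itemize}
\end{theorem}
\begin{proof}
After a restriction, a weighted vote is a polynomial threshold function of $x_S$. Its degree is at most the largest width in $S$ of a surviving clause.

(a) Let $M$ be the disjunction in (F1), and let $\bar z$ be the bitwise complement of $z$. Put
\[
g(z_0,z)=\big(z_0\wedge M(z)\big)\vee\big(\neg z_0\wedge M(\bar z)\big).
\]
This function has $2d$ terms, $4d^3+1$ inputs and threshold degree at least $d$. Complementing all inputs preserves it, so it is uncorrelated with each input. Take $q=2$. If a vote equals $f_S$, then every restriction leaves a surviving clause of width at least $d$ in $S$. Lemma~\ref{lem:blind} gives $1/2\le u\,2^{-d/2}$.

(b) Let $g$ be parity and $q=\lfloor(n-2)/k\rfloor$, and suppose that $u\le q^{k/2}/8$. By Lemma~\ref{lem:blind}, with probability at least $3/4$ at least half of the restrictions leave no clause of width $k$ in $S$. By (F1), every vote errs on at least one of the $2^k$ points of each such restriction. Its error is then at least $2^{-k-3}$, a contradiction.
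\end{proof}

For polynomial-size DNFs, part (a) gives $2^{\Omega(n^{1/3})}$ clauses. By (F2), a fixed list of $2^{O(n^{1/3}\log^2n)}$ clauses suffices. For $s=1/\eps=n$, part (b) gives $n^{\Omega(\log n)}$, which matches the fixed list in Theorem~\ref{th:unif}.

If the weights are also trained without feedback, we obtain an exponential bound at constant error. Call the weights \emph{decoupled} if $w_j=\sum_iw_{ji}(R,Y,X_i)$ for $0\le j\le u$, with arbitrary real functions $w_{ji}$. Hebbian and naive Bayes weights have this form. The proof uses a learner to tell realizable data from unpredictable data, as in \cite{dls}. The data are built as a conditional disclosure of secrets \cite{cds}, with the label as the secret.

\begin{theorem}\label{th:half}
Suppose that a weighted vote with decoupled clauses and decoupled weights has expected error at most $1/4$, for every distribution and every target $\mathbf 1[\sum_ia_ix_i\ge\theta]$ with integers $|a_i|\le n$. Then $u\ge\exp(c\sqrt{n/\log n})$.
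\end{theorem}
\begin{proof}
Let $L=\lfloor n/(2\log_2n)\rfloor$ and $M=10L$. For $\sigma\in\{\pm1\}^L$, draw a sample as follows. Choose $y\in\{0,1\}$ and $\gamma_1,\dots,\gamma_L\in\{1,\dots,M\}$ uniformly and independently. Put
\[
v_i=\gamma_i-\sigma_i\gamma_{i+1}\quad(i<L),\qquad v_L=\gamma_L-\sigma_L\gamma_1+2y.
\]
The features are the binary digits of the numbers $v_i+M\in[1,3M+2]$, padded with zeros to length $n$. They fit because $3M+2\le n$.

Run the learner on $m$ such samples and test it on one more. Say that the experiment \emph{accepts} if the prediction equals the test label. Let $\pi_1=1$ and $\pi_{i+1}=\pi_i\sigma_i$, so that $\pi_{L+1}$ is the parity of $\sigma$.

\paragraph{Case 1: $\pi_{L+1}=1$.} The sum $\sum_i\pi_L\pi_iv_i$ telescopes to $2y$. Hence $y$ is a halfspace of the features, with integer weights of size at most $3M+2\le n$. Thus, \textbf{the experiment accepts with probability at least $0.75$}.

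\paragraph{Case 2: $\pi_{L+1}=-1$.} Adding $\pi_L\pi_i$ to each $\gamma_i$ leaves $v_1,\dots,v_{L-1}$ unchanged and adds $1-\pi_{L+1}=2$ to $v_L$. This has the same effect as changing $y$ from $0$ to $1$. The shift changes the law of $\gamma$ by at most $L/M=0.1$ in total variation. The two class-conditional laws of the features are therefore within $0.1$ of each other. Thus, \textbf{the experiment accepts with probability at most $0.55$}.

\medskip
For uniform $\sigma$, acceptance agrees with the event $\pi_{L+1}=1$ with probability at least $0.6$. Fix $R$ and the values $(y,\gamma)$ of all $m+1$ samples so that this remains true.

The column and the test value of each feature now depend on at most one $\sigma_i$. So each $w_j$ is a polynomial of degree at most one in $\sigma$. The test value of $C_j$ is a product of $0/1$ functions of single signs, so it is either zero or the indicator of a subcube of $\{\pm1\}^L$.

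Let $d=\lceil\log_2(20u)\rceil$, and delete the clauses whose subcube fixes more than $d$ signs. This affects at most a fraction $u2^{-d}\le0.05$ of the vectors $\sigma$. The remaining vote sum has degree at most $d+1$. After a small shift to break ties, and possibly a change of sign, it agrees with parity on a fraction at least $0.55$ of the cube. By (F3), $d=\Omega(\sqrt L)$.
\end{proof}

The perceptron learns these targets with $n$ one-literal clauses and polynomially many mistakes \cite{mp}. As in Example~\ref{ex:bit}, the only extra input to its updates is the current prediction.

\section{Conclusion}

Independent literal updates suffice for one conjunction, and they cost exponentially many clauses for two. Theorems~\ref{th:main} and~\ref{th:unif} determine this cost up to a constant factor in the exponent, and they show that no change of feedback tables, inclusion probabilities or memory removes it. An analysis that explains how a TM with few clauses learns general DNFs must therefore use the dependence between automata.

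Two questions remain. The upper bounds in Theorems~\ref{th:main} and~\ref{th:unif} use pruning, and without it the cost may be larger than our lower bounds. Also, our exponential bound for weighted votes at constant error uses halfspaces, and we do not know whether it holds for polynomial-size DNFs.

\begin{thebibliography}{99}
\small
\bibitem{ag} R. Ahlswede and P. G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.}, 4, 1976.
\bibitem{abfkp} M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans and T. Pitassi. The complexity of properly learning simple concept classes. \emph{J. Comput. Syst. Sci.}, 74, 2008.
\bibitem{abfr} J. Aspnes, R. Beigel, M. Furst and S. Rudich. The expressive power of voting polynomials. \emph{Combinatorica}, 14, 1994.
\bibitem{barzilai} D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.
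\bibitem{pcl} M.-B. Belaid, J. Sharma, L. Jiao, O.-C. Granmo, P.-A. Andersen and A. Yazidi. Generalized convergence analysis of Tsetlin machines: a probabilistic approach to concept learning. arXiv:2310.02005, 2023. Conference version in \emph{AAAI}, 2025.
\bibitem{rfa} S. Ben-David and E. Dichterman. Learning with restricted focus of attention. \emph{COLT}, 1993.
\bibitem{rfa2} A. Birkendorf, E. Dichterman, J. Jackson, N. Klasner and H. U. Simon. On restricted-focus-of-attention learnability of Boolean functions. \emph{Machine Learning}, 30, 1998.
\bibitem{bm} A. Bogdanov and E. Mossel. On extracting common random bits from correlated sources. \emph{IEEE Trans. Inf. Theory}, 57, 2011.
\bibitem{bshouty} N. Bshouty. A subexponential exact learning algorithm for DNF using equivalence queries. \emph{Inf. Process. Lett.}, 59, 1996.
\bibitem{carlen} E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.}, 19, 2009.
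\bibitem{dagan} Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. \emph{STOC}, 2020.
\bibitem{dls} A. Daniely, N. Linial and S. Shalev-Shwartz. From average case complexity to improper learning complexity. \emph{STOC}, 2014.
\bibitem{dds} A. De, I. Diakonikolas and R. Servedio. Learning from satisfying assignments. \emph{SODA}, 2015.
\bibitem{cds} Y. Gertner, Y. Ishai, E. Kushilevitz and T. Malkin. Protecting data privacy in private information retrieval schemes. \emph{J. Comput. Syst. Sci.}, 60, 2000.
\bibitem{granmo} O.-C. Granmo. The Tsetlin machine: a game theoretic bandit driven approach to optimal pattern recognition with propositional logic. arXiv:1804.01508, 2018.
\bibitem{hadar} U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. \emph{STOC}, 2019.
\bibitem{andor} L. Jiao, X. Zhang and O.-C. Granmo. On the convergence of Tsetlin machines for the AND and the OR operators. arXiv:2109.09488, 2021.
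\bibitem{xor} L. Jiao, X. Zhang, O.-C. Granmo and K. D. Abeyrathna. On the convergence of Tsetlin machines for the XOR operator. \emph{IEEE TPAMI}, 45, 2023.
\bibitem{ks} A. Klivans and R. Servedio. Learning DNF in time $2^{\widetilde O(n^{1/3})}$. \emph{J. Comput. Syst. Sci.}, 68, 2004.
\bibitem{kp} M. Krause and P. Pudl\'ak. On the computational power of depth-2 circuits with threshold and modulo gates. \emph{Theor. Comput. Sci.}, 174, 1997.
\bibitem{mp} M. Minsky and S. Papert. \emph{Perceptrons}. MIT Press, 1969.
\bibitem{valiant} L. G. Valiant. A theory of the learnable. \emph{Commun. ACM}, 27, 1984.
\bibitem{verbeurgt} K. Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. \emph{COLT}, 1990.
\bibitem{kbits} X. Zhang, L. Jiao and O.-C. Granmo. Convergence analysis of Tsetlin machines under noise-free and noisy training conditions: from 2 bits to $k$ bits. \emph{ICLR}, 2026.
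\bibitem{onebit} X. Zhang, L. Jiao, O.-C. Granmo and M. Goodwin. On the convergence of Tsetlin machines for the IDENTITY- and NOT operators. \emph{IEEE TPAMI}, 44, 2022.
\end{thebibliography}

\end{document}
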